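# Minimax Shrinkage Toward the Flat Parts of a Convex Set in Spherically Symmetric Location Problems

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $X$ be a $p$-dimensional observation with density $f(\|X-\theta\|)$ and finite variance, and let $\theta$ be estimated under squared error loss. Suppose that $\theta$ is believed, but not known, to lie in a closed convex set $G$, and let $P(X)$ be the point of $G$ nearest to $X$. We say that an estimator *shrinks toward* $G$ if it always lies on the segment joining $X$ to $P(X)$. Each time such an estimator moves $X$, it lowers the actual loss for every $\theta$ in $G$. Bock and Klembeck (1982) found minimax estimators of this kind when $G$ has a twice differentiable boundary and the function

$$q(s)=\int_s^\infty uf(u)\,du\Big/f(s)$$

of Berger (1975) is bounded away from zero. We make the same assumption on $q$.

Their bound on the shrinkage is proportional to $p-N(P)-2$, where $N(P)$ counts the principal curvatures that vanish at $P$. Thus $X$ is left alone unless the boundary is curved in at least two directions. The normal-theory rules of Bock (1982) for polyhedra, and of Kuriki and Takemura (2000) for piecewise smooth sets, have the corresponding restriction. For example, if the prior knowledge is that $\theta_1,\dots,\theta_k\le0$, nothing is done unless $X$ violates at least three of these inequalities. The same threshold appears when the inequalities are certain; see Section 5 of Brandwein and Strawderman (2012).

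We ask whether minimaxity forces this restriction. Can a minimax estimator move *every* $X$ outside $G$ toward $P(X)$, including those that lie over flat parts of the boundary?

After a rotation, $G=G'\times\mathbb R^{p-k}$, where $G'\subset\mathbb R^k$ contains no line. Call $k$ the *effective dimension* of $G$. We prove the following.

1. If $k\ge4$, the answer is yes for every closed convex $G$.

2. If $k=3$, the answer is yes for every closed convex $G$, provided that $q$ is nondecreasing and
$$\int_1^\infty\frac{ds}{s\,q(s)}<\infty.\tag{I}$$

3. Suppose that $q$ is nondecreasing, $q(s)/\sqrt s$ is eventually nonincreasing, and (I) fails. Then the answer is no for some sets with $k=3$, among them an orthant and a region with twice differentiable boundary. For these sets, every minimax estimator that shrinks toward $G$ equals $X$ almost everywhere over the flat part of the boundary.

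The normal distribution has constant $q$, so it just fails (I). With normal errors, the restriction is forced for three sign constraints but not for four. With multivariate $t$ errors of finite variance, it is not forced even for three.

The proof of Bock and Klembeck balances the risk on each normal ray separately, and this cannot be done on a ray over a flat part. Our estimators pay for shrinkage on such a ray with gains made on other rays. When $k=3$, the payment may have to be passed farther and farther along the boundary, and (I) decides whether this can go on forever.

The resulting shrinkage over flat parts is extremely small. The results describe what minimaxity permits, and are not offered as practical rules. When $k=3$ and (I) fails, we do not classify all individual sets $G$.

## Estimators

Throughout, $G$ is nonempty, closed and convex, $f$ is positive, $Z=X-\theta$ has $E\|Z\|^2<\infty$, and $q_0=\inf q>0$. Put $g(x)=x-P(x)$. The estimators that shrink toward $G$ are

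$$\delta_a(X)=X-a(X)g(X),$$

where $a$ is a Borel function with values in $[0,1]$, called a *fraction*. With $W=ag$, the risk of $X$ minus the risk of $\delta_a$ is

$$D_a(\theta)=E\big[2Z^tW(X)-\|W(X)\|^2\big].$$

This is concave in $a$. Since $X$ is minimax with constant risk, $\delta_a$ is minimax exactly when $D_a\ge0$.

Write $F(s)=\int_s^\infty uf(u)\,du$, $F_\theta(x)=F(\|x-\theta\|)$ and $f_\theta(x)=f(\|x-\theta\|)$. As in Berger (1975), all integrations by parts rest on

$$\nabla F_\theta(x)=-(x-\theta)f_\theta(x),\qquad f_\theta\le F_\theta/q_0,\qquad \int F_\theta\,dx=E\|Z\|^2/p.\tag{1}$$

The function $F$ is positive, decreasing and bounded. Set

$$\Phi(v)=\log\{F(0)/F(\sqrt v)\},\qquad\text{so that}\qquad \Phi'(v)=1/\{2q(\sqrt v)\}.$$

If $q$ is nondecreasing, then $\Phi$ is concave. By Fubini's theorem, (I) is equivalent to $\sum_n\Phi(n)/n^2<\infty$.

The map $g$ is the gradient of the convex function $\frac12\|g\|^2$ and is 1-Lipschitz. Its Jacobian matrix $g'$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line. Four lemmas are deferred to the Appendix.

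**Theorem 1.** Let $G$ have effective dimension $k\ge4$. Then there is a fraction $a$, bounded away from zero on every bounded set, such that $D_a(\theta)>0$ for all $\theta$.

**Note.** The estimator $\delta_a$ is minimax. Whenever $\theta\in G$ and $X\notin G$, its actual loss is strictly less than that of $X$, because for $\theta\in G$,

$$\|\delta_a(X)-\theta\|^2\le\|X-\theta\|^2-a(X)\|g(X)\|^2.$$

**Proof of Theorem 1.** We use fractions that depend only on the first $k$ coordinates. The marginal distribution of these coordinates is spherically symmetric, and its functions $f$ and $F$ are

$$\tilde f(s)=\int f\big(\sqrt{s^2+\|y\|^2}\big)\,dy,\qquad \tilde F(s)=\int F\big(\sqrt{s^2+\|y\|^2}\big)\,dy,\tag{2}$$

with $y\in\mathbb R^{p-k}$. Since $\tilde F\ge q_0\tilde f$, we may assume that $p=k$, so that $G$ contains no line.

Let $H$ be an open half-space. By Lemma 3(a), $g'$ has rank at least $p-1\ge3$ on a subset of $H$ of positive measure. The function $m$ of Lemma 2 is positive there. Lemma 2 then shows that $H$ is *covered*, in the sense defined before Lemma 1. Lemma 1 gives the result. q.e.d.

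**Theorem 2.** Let $G$ have effective dimension $3$. If $q$ is nondecreasing and (I) holds, then the conclusion of Theorem 1 holds.

**Proof of Theorem 2.** By Hölder's inequality, (2) preserves the log-convexity of $v\mapsto F(\sqrt v)$. Also $\tilde F(\sqrt v)\ge cF(\sqrt{v+1})$, so (2) preserves (I). We may therefore assume that $p=3$ and that $G$ contains no line. The function $m$ of Lemma 2 is now $\det g'$.

By Lemma 1, it suffices to cover each half-space $H=\{x:u^tx>u_0\}$. Lemma 2 does this unless $m=0$ almost everywhere on $H$, which we now assume.

*Step 1. A family of faces.* By Lemma 3(a), $g'$ has rank at least two at some point of $H$. We may take this point outside $G$, since $g'=0$ almost everywhere on $G$. The unit normal $N=g/\|g\|$ is not constant near this point. Hence one coordinate of $N$ takes all values in a nondegenerate interval $I$ along some segment in $H\setminus G$.

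For $\beta\in I$, let $N_\beta$ be the value of $N$ at the first point of the segment where this coordinate equals $\beta$. Then $N_\beta$ is a Borel function of $\beta$, and

$$\|N_\beta-N_{\beta'}\|\ge|\beta-\beta'|.\tag{3}$$

Consider the face of $G$ on which $x\mapsto N_\beta^tx$ is maximal. By Lemma 3(b), it meets $H$ but has no extreme point in $H$. It is therefore neither a point nor a segment. Only countably many normals have two-dimensional faces. For every other $\beta$, the face is a half-line

$$\{o_\beta+yv_\beta:y\ge0\},\qquad \|v_\beta\|=1,\quad u^tv_\beta>0.$$

Lemma 3(c) expresses the projection onto this half-line as a limit of Borel functions of $\beta$, so $o_\beta$ and $v_\beta$ are Borel. Put

$$x_\beta(t,y)=o_\beta+(y-3)v_\beta+tN_\beta .$$

For $t\ge0$ and $y\ge3$ we have $g(x_\beta(t,y))=tN_\beta$.

*Step 2. The gain available near these rays.* Let $B_\beta$ be the ball of radius $2$ about $o_\beta-3v_\beta$. By Lemma 3(c), $P(z+tN_\beta)\to o_\beta$ uniformly for $z\in B_\beta$ as $t\to\infty$. Now $1-\det g'\le\operatorname{tr}(I_3-g')=\operatorname{div}P$, so the divergence theorem gives

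$$\int_{B_\beta+tN_\beta}(1-m)\,dx\to0.$$

Choose $t_0\ge1$ and a Borel set $J\subset I$ of positive measure such that, for $\beta\in J$:

- the face is a half-line;
- $\|o_\beta\|\le C$ and $u^tv_\beta\ge c$;
- the last integral is at most $1/4$ for all $t\ge t_0$.

Let $\beta\in J$, $t\ge t_0$ and $0\le y\le1$. The unit ball about $x_\beta(t,y)$ lies in $B_\beta+tN_\beta$. For any $\theta$, it contains a ball of radius $1/2$ whose points are all within $\max\{1,\|x_\beta(t,y)-\theta\|\}$ of $\theta$. That smaller ball has volume greater than $1/2$, so the integral of $m$ over it is at least $1/4$. Therefore

$$F_\theta(x_\beta(t,y))\le C\int_{B_\beta+tN_\beta}F_\theta\, m\,dx.\tag{4}$$

A given $x$ belongs to $B_\beta+tN_\beta$ only if $\|x-tN_\beta\|\le C$. This confines $t$ to an interval of bounded length on which $t\ge c(1+\|x\|)$. By (3), for each such $t$ it confines $\beta$ to an interval of length $C/t$. The set of such pairs therefore has $d\beta\,dt/t$ measure at most $C/(1+\|g(x)\|^2)$.

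Put $t=t_0e^r$ and $\gamma=\frac12\min(1,q_0)$, and abbreviate $F_\theta(x_\beta(t,y))$ to $\bar F(\beta,r,y)$. Integrating (4) and using the fraction $a_0$ of Lemma 2, we obtain $\eta\in(0,1]$ such that, for all $\theta$,

$$D_{a_0}(\theta)\ge\gamma\eta\int_J\int_0^\infty\!\!\int_0^1\bar F\,dy\,dr\,d\beta.\tag{5}$$

*Step 3. Shrinking along these rays.* The map $(\beta,t,y)\mapsto x_\beta(t,y)$ is one-to-one on $J\times[t_0,\infty)\times[3,\infty)$. Let $\mu$ be the image of the measure $t\,dt\,dy\,d\beta$ under this map.

Suppose that $x_\beta(t,y)$ lies in a given ball of radius $\sigma$. Since $g$ is 1-Lipschitz, $tN_\beta$ also lies in a fixed ball of radius $\sigma$. Thus $t$, then $\beta$, then $y$ are confined to intervals of lengths $2\sigma$, $2\sigma/t$ and $2\sigma$. The ball has $\mu$-measure at most $8\sigma^3$, so $\mu$ has a density $\varrho\le2$.

Let $w(r,y)$ be a Borel function with values in $[0,1]$ that vanishes for $y<3$. Suppose that for each $y$ it is 1-Lipschitz in $r$, and vanishes at $r=0$ and for large $r$. Define a fraction by

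$$a_1(x)=\gamma\,\varrho(x)\,w(r,y)/t^2\qquad\text{at }x=x_\beta(t,y),\ y\ge3,\ t\ge t_0,\ \beta\in J,$$

and $a_1=0$ elsewhere. With $W=a_1g=\gamma\varrho wN_\beta/t$, integration by parts in $t$ and (1) give

$$E[2Z^tW]=2\gamma\iiint\bar F\,\frac{\partial w}{\partial r}\,dy\,dr\,d\beta,\qquad E\|W\|^2\le\frac{2\gamma^2}{q_0}\iiint\bar Fw^2\,dy\,dr\,d\beta.$$

These integrals converge absolutely, because $\int F_\theta\,\varrho\,dx<\infty$. Hence

$$D_{a_1}(\theta)\ge\gamma\iiint\bar F\Big(2\frac{\partial w}{\partial r}-w^2\Big)\,dy\,dr\,d\beta.\tag{6}$$

*Step 4. The choice of $w$.* Take the numbers $\epsilon_n$ of Lemma 4 for the constant $\eta$ in (5), and fix an integer $n_0\ge3$. We take $w$ constant in $y$ on each strip $n\le y<n+1$.

For $0\le r\le1$, let $w$ rise linearly from $0$ to $\epsilon_{n_0}$ on strip $n_0$. There $2\,\partial w/\partial r-w^2\ge\epsilon_{n_0}$.

Divide $r\ge1$ into consecutive stages $n=n_0,n_0+1,\dots$, where stage $n$ has length $1/\epsilon_n$. During stage $n$, let $w$ fall linearly from $\epsilon_n$ to $0$ on strip $n$, and rise linearly from $0$ to $\epsilon_{n+1}$ on strip $n+1$. Everywhere else let $w=0$.

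During stage $n$, the quantity $2\,\partial w/\partial r-w^2$ is at least $-3\epsilon_n^2$ on strip $n$. It is at least $\epsilon_n\epsilon_{n+1}$ on strip $n+1$. By Lemma 4, for $0\le y<1$,

$$\eta\bar F(\beta,r,y)-3\epsilon_n^2\bar F(\beta,r,y+n)+\epsilon_n\epsilon_{n+1}\bar F(\beta,r,y+n+1)\ge0.$$

So the range $r\ge1$ contributes a nonnegative amount to the sum of (5) and (6). For $a=(a_0+a_1)/2$, concavity gives

$$D_a(\theta)\ge\frac{\gamma\epsilon_{n_0}}2\int_J\int_0^1\!\!\int_{n_0}^{n_0+1}\bar F\,dy\,dr\,d\beta.$$

Since $u^tv_\beta\ge c$, for large $n_0$ all the points $x_\beta(t,y)$ in this integral lie in a compact subset of $H$. Thus $H$ is covered. q.e.d.

**Remark.** The extra assumptions on $q$ were used only in Step 4. If no face of $G'$ is a half-line, Step 1 shows that Lemma 2 already covers every half-space, and $q_0>0$ is enough.

We now show that (I) is sharp. For $p\ge3$ and $\rho\ge0$, let

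$$G_\rho=\{x\in\mathbb R^p:(x_1^+)^4+(x_2^+)^4+(x_3^+)^4\le\rho^4\}.$$

This set has effective dimension $3$. For $\rho=0$ it expresses the constraints $\theta_1,\theta_2,\theta_3\le0$. For $\rho>0$ its boundary is twice differentiable, and for $x\notin G_\rho$ the factor $p-N(P(x))-2$ is positive exactly when $x_1,x_2,x_3$ are all positive.

**Theorem 3.** Suppose that $q$ is nondecreasing, that $q(s)/\sqrt s$ is nonincreasing for large $s$, and that (I) fails. If $\delta$ is minimax and shrinks toward $G_\rho$, then $\delta(x)=x$ for almost every $x$ with $\min(x_1,x_2,x_3)<0$.

**Proof of Theorem 3.** Write $\delta(x)=x-W(x)$. For $G_\rho$,

$$(x_i-\rho)^+\le g_i(x)\le x_i^+\quad(i\le3),\qquad g_i(x)=0\quad(i>3).$$

In particular, every component of $W$ is nonnegative. By symmetry, it suffices to show that $W=0$ almost everywhere on $\{x_3<0\}$.

Let $\Lambda=-\log F$ and $\lambda(s)=\Lambda'(s)=s/q(s)$. For large $s$, the ratio $\lambda(s)/\sqrt s$ is nondecreasing, so $\lambda(s)\ge c\sqrt s$. Since $q$ is nondecreasing,

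$$\lambda(s+h)\le\lambda(s)+h/q_0\qquad(h\ge0).\tag{7}$$

Put $K(z)=E[(1+\|Z\|)^4;\ \|Z\|\ge z]$. Since $\lambda\ge1$ eventually, for large $z$ we have

$$K(z)\le C\int_z^\infty s^{p+3}F(s)\,ds\le Cz^{p+3}e^{-\Lambda(z)}.\tag{8}$$

*Step 1. A differential inequality.* Take $\theta=(\vartheta,-L,0,\dots,0)$, with $\vartheta$ in the quadrant $[0,\infty)^2$ and $L>0$. Define

$$b_L(\vartheta)=\int F_\theta\,(W_1,W_2)\,dx,\qquad V_L(\vartheta)=E\|W(X)\|^2.$$

The plane field $b_L$ is continuously differentiable and has nonnegative components. By (1), minimaxity says that

$$0\le2\operatorname{div}b_L+2E[Z_3W_3]-V_L.$$

Now $W_3=0$ unless $Z_3>L$. On that event $g_3(X)\le\|Z\|$, while $\|g(X)\|\ge\|\vartheta\|-2\rho-\|Z\|$. Using also $g_3\le\|g\|$, we get

$$W_3\le C\|W\|\,\frac{1+\|Z\|}{1+\|\vartheta\|}.$$

It follows that $2E[Z_3W_3]\le\frac12V_L+CK(L)/(1+\|\vartheta\|)^2$, and hence

$$4\operatorname{div}b_L\ge V_L-CK(L)/(1+\|\vartheta\|)^2.$$

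For $r\ge0$, let $\psi_L(r)\ge0$ be the outward flux of $b_L$ through the quarter circle $A_r$ of radius $e^r$. The outward flux through the two straight sides of the quadrant is nonpositive. The divergence theorem therefore gives

$$4\psi_L'(r)\ge e^r\int_{A_r}V_L-CK(L).\tag{9}$$

*Step 2. Comparing two values of $L$.* Let $M(L)=\sup_{r\ge0}\psi_L(r)$. We have $b_L=E[q(\|Z\|)(W_1,W_2)]$ and $q(s)\le C(1+s)$, so the Cauchy–Schwarz inequality gives $\|b_L\|^2\le CV_L$. Thus (9) implies

$$4\psi_L'\ge c\psi_L^2-CK(L).$$

If $\psi_L$ ever exceeded a sufficiently large multiple of $\sqrt{K(L)}$, it would become infinite at a finite $r$. Consequently

$$M(L)\le C\sqrt{K(L)}.\tag{10}$$

Next take $z$ large and $h>0$, and split the integral defining $b_L$ according to whether $Z_3>z$ or $Z_3\le z$. The first part has squared norm at most $CK(z)V_L$.

For the second part, note that for $v\ge0$,

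$$\frac{\partial}{\partial\zeta}\Lambda\big(\sqrt{\zeta^2+v}\big)=\frac{\zeta}{q(\sqrt{\zeta^2+v})}\le\lambda(\zeta^+).$$

This is at most $\lambda(z+h)$ when $\zeta\le z+h$. Since $W_1,W_2\ge0$, the second part is componentwise at most $e^{h\lambda(z+h)}b_{L+h}$. Its flux through $A_r$ is therefore at most $M^*=e^{h\lambda(z+h)}M(L+h)$. So (9) implies

$$4\psi_L'\ge\frac{c\,\{(\psi_L-M^*)^+\}^2}{K(z)}-CK(L).$$

The same blow-up argument and (8) show that, for large $z$ and $L\ge z$,

$$M(L)\le CL^{p+3}e^{-\{\Lambda(L)+\Lambda(z)\}/2}+e^{h\lambda(z+h)}M(L+h).\tag{11}$$

The constant does not depend on $L$, $z$ or $h$.

*Step 3. A lower bound.* Suppose that $W$ does not vanish almost everywhere on $\{x_3<0\}$. Then $\int_S(W_1+W_2)\,dx>0$ for some $d>0$ and some bounded $S\subset\{x_3\le-d\}$. For $x\in S$, $\|\vartheta\|=1$ and large $L$, we have $\|x-\theta\|^2\le(L-d)^2+C$. Since $\Phi'$ is bounded, it follows that

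$$M(L)\ge\psi_L(0)\ge c\,e^{-\Lambda(L-d)}.\tag{12}$$

We shall contradict (12) by iterating (11).

*Step 4. Choosing $z$ as a function of $L$.* Let $z_0$ be large, and put $L_0=z_0+d$ and $\lambda_0=\lambda(z_0)$. No constant below depends on $z_0$. For $z\ge z_0$, define $\nu$ and $Y$ by

$$\frac1{\nu(z)}=\frac{\lambda_0}d-\frac1{32}\int_{z_0}^z\frac{ds}{s\,q(s)},\qquad Y(z)=\nu(z)\lambda(z).$$

Thus $Y(z_0)=d$. Because (I) fails, $\nu$ increases to infinity on a bounded interval. Hence there is a first point $z^*$ at which $Y(z^*)=8z^*$.

For $L_0\le L\le9z^*$, define $z(L)$ by $L=z+Y(z)$. For $L\ge9z^*$, put $z(L)=z^*$. Then $z(L)$ is continuous and nondecreasing. Set

$$\Gamma(L)=\tfrac12\{\Lambda(L)+\Lambda(z(L))\}-\int_{L_0}^L\lambda(z(l))\,dl.$$

We claim that

$$\Gamma(L)\ge\Lambda(z_0)+cL^{1/6}\qquad(L\ge L_0).\tag{13}$$

First let $L\le9z^*$. Substitute $l=s+Y(s)$ in the integral, and use $\lambda\,d(\nu\lambda)=\frac12d(\nu\lambda^2)+\frac12\lambda^2d\nu$. With $z=z(L)$, this gives

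$$\Gamma(L)=\Lambda(z_0)+\frac{d\lambda_0}2+\frac12\{\Lambda(z+Y)-\Lambda(z)-Y\lambda(z)\}-\frac12\int_{z_0}^z\lambda^2\,d\nu.$$

For $0\le y\le8z$, we have $\lambda(z+y)\ge\lambda(z)\sqrt{1+y/z}\ge\lambda(z)\{1+y/(4z)\}$. So the expression in braces is at least $\nu^2\lambda^3/(8z)$, with $\nu$ and $\lambda$ evaluated at $z$. Since $\nu(s)$ and $\lambda(s)/\sqrt s$ are nondecreasing,

$$\int_{z_0}^z\lambda^2\,d\nu=\frac1{32}\int_{z_0}^z\frac{\nu(s)^2\lambda(s)^3}{s^2}\,ds\le\frac{\nu(z)^2\lambda(z)^3}{16z}.$$

Using $\nu\ge d/\lambda_0$, $\lambda(z)\ge c\sqrt z$ and $L\le9z$, we obtain

$$\Gamma(L)-\Lambda(z_0)\ge c\big(\lambda_0+\sqrt z/\lambda_0^2\big)\ge cz^{1/6}\ge cL^{1/6}.$$

For $L>9z^*$, we have $\lambda(L)\ge3\lambda(z^*)$, and so $\Gamma'(L)\ge\lambda(L)/6\ge1$. This proves (13).

*Step 5. The iteration.* Let $L_n=(n_0+n)^{1/3}$ for $n\ge0$, where $n_0$ is a large integer, and take $z_0=L_0-d$. The steps $h_n=L_{n+1}-L_n$ satisfy $\sum h_n^2\le C$. By (7),

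$$\sum_{j<n}h_j\lambda\big(z(L_j)+h_j\big)\le\int_{L_0}^{L_n}\lambda(z(l))\,dl+C.$$

Apply (11) successively with $(L,z,h)=(L_j,z(L_j),h_j)$. By (8) and (10), the remainder after $n$ steps is at most $CL_n^{p+3}\exp\{\Lambda(z^*)/2-\Gamma(L_n)\}$, which tends to zero as $n\to\infty$. Therefore, by (13),

$$M(L_0)\le C\sum_{n\ge0}L_n^{p+3}e^{-\Gamma(L_n)}\le Ce^{-\Lambda(z_0)}\sum_{j\ge n_0}j^{(p+3)/3}\exp(-cj^{1/18}).$$

The last sum tends to zero as $n_0\to\infty$. This contradicts (12). q.e.d.

**Corollary.** Let $p\ge3$. Suppose that $q$ is nondecreasing and that $q(s)/\sqrt s$ is eventually monotone. The following are equivalent.

(a) For every closed convex $G$ of effective dimension $3$, some minimax estimator shrinks toward $G$ and moves every point outside $G$.

(b) Condition (I) holds.

**Proof of Corollary.** If $q(s)/\sqrt s$ is eventually nondecreasing, then (I) holds. The assertion now follows from Theorems 2 and 3. q.e.d.

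**Remark.** Condition (I) says that $\int_1^\infty v^{-2}\log\{1/F(\sqrt v)\}\,dv<\infty$. This has the form of the logarithmic integral that governs quasi-analyticity (Koosis, 1988), although no result of that theory is used here. The use of a blowing-up differential inequality in Step 2 goes back to the admissibility proofs of Hodges and Lehmann (1951) and Stein (1956).

Theorems 1 and 2 carry over to concave loss by the device that Bock and Klembeck adapted from Brandwein and Strawderman (1980).

**Theorem 4.** Let the loss be $\kappa(\|\hat\theta-\theta\|^2)$, where $\kappa$ is nonnegative and concave with $\kappa'>0$. Assume that $E\kappa(\|Z\|^2)$ and $E\kappa'(\|Z\|^2)$ are finite, and that

$$Q(s)=\int_s^\infty u\,\kappa'(u^2)f(u)\,du\Big/\{\kappa'(s^2)f(s)\}$$

is bounded away from zero. Suppose either that $k\ge4$, or that $k=3$ and $Q$ is nondecreasing with $\int_1^\infty ds/\{sQ(s)\}<\infty$. Then for some fraction $a$, bounded away from zero on bounded sets, $\delta_a$ has strictly smaller risk than $X$ at every $\theta$.

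**Proof of Theorem 4.** By concavity, the reduction in risk is at least

$$E\big[\kappa'(\|Z\|^2)\{2Z^tW-\|W\|^2\}\big].$$

This is a positive multiple of $D_a(\theta)$ computed under the density proportional to $\kappa'(s^2)f(s)$. That density has finite variance because $v\kappa'(v)\le\kappa(v)$, and its function $q$ is $Q$. Apply Theorem 1 or Theorem 2. q.e.d.

**Example.** Let $G=\{\theta:\theta_1,\dots,\theta_k\le0\}$, under squared error loss.

- For normal errors and $k\ge4$, a minimax estimator can move $X$ toward $P(X)$ whenever even one inequality is violated.
- For normal errors and $k=3$, it can do so, up to null sets, only when all three are violated.
- Let $f$ be a multivariate $t$ density with finite variance, or let $f(s)\propto\exp(-s^\alpha)$ with $0<\alpha<2$. Then $f(\sqrt v)$ is log-convex, so $q$ is nondecreasing. Also $\Phi(v)$ is $O(\log v)$ or $O(v^{\alpha/2})$ respectively, so (I) holds. One violation is then enough even for $k=3$.
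- Let $q(s)=\{\log(e+s)\}^\alpha$ with $\alpha\ge0$. This determines $f$, with $-\log f(s)\sim s^2/\{2(\log s)^\alpha\}$. For $k=3$, one violation is enough if and only if $\alpha>1$.

## Appendix

Call an open half-space $H$ *covered* if there are a fraction $a$, a nonempty compact set $S\subset H$ and a constant $c>0$ such that

$$D_a(\theta)\ge c\min_{x\in S}F_\theta(x)\qquad\text{for all }\theta.$$

**Lemma 1.** If every open half-space is covered, then some fraction $a$, bounded away from zero on bounded sets, has $D_a(\theta)>0$ for all $\theta$.

**Proof.** Fix an integer $n\ge1$. For each unit vector $u$, cover $\{x:u^tx>n+1\}$ using a fraction $a_u$ and a compact set $S_u$. The inequality $v^tx>n+1$ holds on $S_u$ for all unit vectors $v$ in a neighborhood of $u$. Finitely many of these neighborhoods exhaust the sphere. Let $\bar a_n$ be the average of the corresponding fractions.

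If $\theta=Rv$ with $v$ in the neighborhood of $u$ and $R$ large, then for $x\in S_u$,

$$\|x-\theta\|^2\le R^2-2R(n+1)+\|x\|^2\le(R-n)^2.$$

For bounded $\theta$, each $D_{a_u}$ is bounded below by a positive constant. By concavity, therefore,

$$D_{\bar a_n}(\theta)\ge c_nF\big((\|\theta\|-n)^+\big)\qquad\text{for all }\theta.$$

Let $\chi_n(x)=(1-\|x\|/n)^+$. The field $\chi_ng$ is Lipschitz and vanishes for $\|x\|\ge n$. By (1) and integration by parts,

$$D_{\chi_n}(\theta)\ge-C_nF\big((\|\theta\|-n)^+\big).$$

For small $\sigma_n>0$, the fraction $(1-\sigma_n)\bar a_n+\sigma_n\chi_n$ thus has $D>0$ everywhere. By Jensen's inequality, so does

$$a=\sum_{n\ge1}2^{-n}\{(1-\sigma_n)\bar a_n+\sigma_n\chi_n\}.$$

This fraction is bounded away from zero on bounded sets. q.e.d.

The next lemma is a form of the Bock–Klembeck and Kuriki–Takemura constructions that needs no smoothness. Its proof amounts to the local Steiner formula (Schneider, 2014, Chapter 4).

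**Lemma 2.** Define $m_j(x)\ge0$ by

$$\det\{I_p+(\tau-1)g'(x)\}=\sum_{j=0}^pm_j(x)\tau^j,$$

and let $m=\sum_{j\ge3}m_j$. Then $0\le m\le1$, and $m>0$ exactly where $g'$ has rank at least three. With $\epsilon=\min(1,q_0)$, the fraction $a_0=\epsilon m/(1+\|g\|^2)$ satisfies

$$D_{a_0}(\theta)\ge\epsilon\int\frac{F_\theta\,m}{1+\|g\|^2}\,dx.$$

(We set $m=0$ on the null set where $g'$ does not exist.)

**Proof.** The determinant is the product of the factors $1-\xi+\tau\xi$ over the eigenvalues $\xi\in[0,1]$ of $g'$. This gives the statements about $m$.

For $\tau>0$, let $T_\tau=P+\tau g$. Then $g\circ T_\tau=\tau g$ and $T_\sigma\circ T_\tau=T_{\sigma\tau}$. So $T_\tau$ is a bi-Lipschitz bijection of $\mathbb R^p$, with Jacobian $\sum_jm_j\tau^j$.

Let $\varphi$ be Lipschitz with compact support. Compute $\int\varphi\circ T_{1/\sigma}\,dx$ by the two substitutions $T_{\sigma\tau}$ and $T_\sigma$. This gives

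$$\sum_j\sigma^j\tau^j\int(\varphi\circ T_\tau)\,m_j\,dx=\sum_j\sigma^j\int\varphi\, m_j\,dx.$$

Equating the coefficients of $\sigma^j$ and differentiating at $\tau=1$, we get

$$-\int(g^t\nabla\varphi)\,m_j\,dx=j\int\varphi\,m_j\,dx.$$

By (1) and a cutoff argument, this extends to $\varphi=F_\theta/(1+\|g\|^2)$. Since $g^t\nabla\|g\|^2=2\|g\|^2$, it follows that

$$\int\frac{(x-\theta)^tg}{1+\|g\|^2}\,f_\theta\,m_j\,dx\ge(j-2)\int\frac{F_\theta\,m_j}{1+\|g\|^2}\,dx.$$

Sum over $j\ge3$, and use $f_\theta\|a_0g\|^2\le\epsilon F_\theta m/(1+\|g\|^2)$. q.e.d.

**Lemma 3.** Let $p\ge3$, let $G$ contain no line, and let $H=\{x:u^tx>u_0\}$ with $u\neq0$.

(a) The matrix $g'$ has rank at least $p-1$ on a subset of $H$ of positive measure.

(b) If $\det g'=0$ almost everywhere on $H$, then $H$ contains no extreme point of $G$, and $P(H)\subset H$.

(c) Suppose that $x\mapsto N^tx$ attains its maximum over $G$, and let $G_N$ be the face on which it does so. As $t\to\infty$, $P(z+tN)$ converges to the projection of $z$ onto $G_N$, uniformly for bounded $z$.

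**Proof.** We use two standard facts. First, the range of the gradient of a finite differentiable convex function lies between a convex set and its relative interior (Rockafellar, 1970, Theorem 23.4 and Corollary 23.5.1). Second, by the area formula, a Lipschitz map between spaces of equal dimension sends a set on which its Jacobian vanishes almost everywhere to a null set.

(a) Restrict $\frac12\|g\|^2$ to a hyperplane contained in $H$. If the range of its gradient had empty interior, the function would be affine along some direction. Being nonnegative, it would be constant along that direction. A line would then stay at bounded distance from $G$, so $G$ would contain a line.

The range therefore has interior points. By the area formula, the Hessian of the restriction is nonsingular on a set of positive $(p-1)$-dimensional measure. Wherever $g'$ exists, this Hessian is its compression to the hyperplane. Apply Fubini's theorem to the parallel hyperplanes in $H$.

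(b) By the area formula, $g(H)$ is null. Suppose that $o\in H$ is an extreme point of $G$. Choose $\sigma>0$ so that the ball of radius $2\sigma$ about $o$ lies in $H$. The point $o$ is not in the convex hull of the compact set $S=G\cap\{\|x-o\|=\sigma\}$. So there is a nonempty open set of vectors $v$ with $\|v\|<\sigma$ and $v^to>v^tx$ for all $x\in S$.

For each such $v$, the maximum of $v^tx$ over $G\cap\{\|x-o\|\le\sigma\}$ is attained at a point $x_v$ with $\|x_v-o\|<\sigma$. By convexity, $x_v$ maximizes $v^tx$ over all of $G$. Then $x_v+v\in H$ and $g(x_v+v)=v$. Thus $g(H)$ contains an open set, a contradiction.

Next, the first argument in (a), applied to the whole space, shows that the range of $g$ has interior points. These are dense in the range. If $u^tg(x)>0$ for some $x$, the range therefore contains an open set of vectors $v$ with $u^tv>0$. If $g(y)=v$ is such a vector, then $T_ny\in H$ for large integers $n$, and $g(T_ny)=nv$. The open set is thus contained in the null set $\bigcup_nn^{-1}g(H)$, again a contradiction. Hence $u^tg\le0$ everywhere, and $P(H)\subset H$.

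(c) Let $z_N$ be the projection of $z$ onto $G_N$, and put $P_t=P(z+tN)$. Comparing the distances from $z+tN$ to $P_t$ and to $z_N$ gives

$$\|z-P_t\|^2+2tN^t(z_N-P_t)\le\|z-z_N\|^2.$$

Both terms on the left are nonnegative. So $P_t$ is bounded, and each of its limit points lies in $G_N$ within $\|z-z_N\|$ of $z$. Therefore $P_t\to z_N$. The convergence is uniform on bounded sets because the maps $z\mapsto P_t$ are 1-Lipschitz. q.e.d.

**Lemma 4.** Suppose that $\Phi$ is concave and $\sum_n\Phi(n)/n^2<\infty$, and let $0<\eta\le1$. There is a nonincreasing sequence $\epsilon_n\in(0,1]$ with the following property. For every point $\zeta$, every unit vector $v$ and every $n\ge1$, the numbers $A_j=F(\|\zeta-jv\|)$ satisfy

$$3\epsilon_n^2A_n\le\eta A_0+\epsilon_n\epsilon_{n+1}A_{n+1}.$$

**Proof.** The squared distances $s_j=\|\zeta-jv\|^2$ satisfy $s_n+n=(s_0+ns_{n+1})/(n+1)$. Since $\Phi$ is concave with $\Phi(0)=0$, it is subadditive, and

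$$\Phi(s_n)+\Phi(n)\ge\Phi(s_n+n)\ge\frac{\Phi(s_0)+n\Phi(s_{n+1})}{n+1}.$$

That is,

$$A_n\le e^{\Phi(n)}A_0^{1/(n+1)}A_{n+1}^{n/(n+1)}.\tag{14}$$

Put $\omega_n=\Phi(n)+\log(3/\eta)$, and define

$$\ell_n=n(n+1)\sum_{j\ge n}\frac{\omega_j}{j(j+2)},\qquad\epsilon_n=e^{-\ell_n}.$$

The series converges by hypothesis, and

$$(n+2)\ell_n-n\ell_{n+1}=(n+1)\omega_n.\tag{15}$$

The $\omega_j$ are nondecreasing and $\sum_{j\ge n}1/\{j(j+2)\}\ge1/(2n)$, so $2\ell_n\ge(n+1)\omega_n$. By (15), $\ell_{n+1}\ge\ell_n$.

Equation (15) also says that $3\epsilon_n^2e^{\Phi(n)}=\eta(\epsilon_n\epsilon_{n+1})^{n/(n+1)}$. Together with (14) and $\eta\le1$, this gives

$$3\epsilon_n^2A_n\le(\eta A_0)^{1/(n+1)}(\epsilon_n\epsilon_{n+1}A_{n+1})^{n/(n+1)}\le\eta A_0+\epsilon_n\epsilon_{n+1}A_{n+1}.$$

q.e.d.
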